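\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\title{\LARGE \bf Two-Sided Bounds on Safety Margins of Parameterized Nonlinear Systems via Trajectory Sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The safety margin of a disturbed nonlinear system is the distance from its nominal parameter value to the recovery boundary, where it stops returning to a desired equilibrium. Fisher described this boundary through the reciprocal $G$ of the largest trajectory sensitivity. His theorem treats almost every boundary point, under nonresonance conditions and a restriction on periodic orbits, and he conjectured that $G$ vanishes at every boundary point even when periodic orbits are present. We prove this conjecture in quantitative form. We consider $C^2$ systems, for parameters near a reference value, under convergence, instability and transversality conditions on the region of attraction boundary which allow periodic orbits and horseshoes. Near every point of the recovery boundary, the safety margin lies between constant multiples of $G^{2-\theta}$ and $G^{\theta}$ for some $\theta>0$, and $G$ is H\"older continuous with exponent greater than $1/2$. In neither bound does one $\theta>0$ serve for all such systems. At boundary points of codimension one, $G$ is Lipschitz and comparable to the safety margin itself. We also show that the $C^2$ extension of $G$ asserted in the earlier theorem fails in general.
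\end{abstract}

\section{Introduction}

Whether a power network resynchronizes after a fault depends on loads, gains and clearing times that are known only approximately. The parameter values for which a system returns to its desired stable equilibrium point (SEP) after a given disturbance form the {\it recovery region} $R$. Its boundary $\partial R$ is the {\it recovery boundary}, and the distance $d(p,\partial R)$ is the {\it safety margin} of $p\in R$. This framework is due to Fisher and Hiskens \cite{Fi22,Fi23,FH25}, and builds on the theory of region of attraction (RoA) boundaries \cite{Ch88}.

A simulation at $p$ does not reveal the safety margin, but it does provide the derivative of the trajectory with respect to $p$ \cite{Hi00}. Let $G(p)$ be the reciprocal of the largest norm of this trajectory sensitivity over time. Nguyen, Pai and Hiskens \cite{Ng02} used inverse sensitivities to estimate critical parameter values, and Roy and Hiskens \cite{Ro12} offered an explanation of their nearly affine behavior. The algorithms of \cite{FH25} compute safety margins by solving $G=0$.

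The closest earlier result, and the strongest we know of, is due to Fisher \cite[Theorem 1]{Fi25}. It states that $G$ is positive and continuous on $R$, and that at almost every point of $\partial R$ it vanishes and extends to a $C^2$ function. The proof linearizes the flow at a saddle with one unstable direction. It therefore needs nonresonance conditions, excludes periodic orbits whose stable manifolds are hypersurfaces, and does not reach the corners of $\partial R$. In \cite[Remark 7]{Fi25} it is stated that $\partial R=G^{-1}(0)$ if all critical elements in the RoA boundary are equilibria, and conjectured that periodic orbits can be allowed.

This paper proves the conjecture and bounds the safety margin in terms of $G$. We assume $C^2$ data, that trajectories in the RoA boundary approach a compact unstable set, and transversality conditions on the vector field and the disturbance. As in \cite{Fi25}, the results are local in parameter space. Near {\it every} point of $\partial R$ we show that $G^{2-\theta}$ is Lipschitz and
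\[
C^{-1}G(p)^{2-\theta}\le d(p,\partial R)\le C\,G(p)^{\theta},
\]
where $\theta>0$ depends on the system. In particular, the safety margin is locally at least a constant times $G^2$. Explicit examples show that $2$ is the smallest exponent valid for all such systems in all dimensions. At points of codimension one we obtain $\theta=1$, whether the boundary trajectory tends to an equilibrium, a periodic orbit or a chaotic set.

We do not recover the $C^2$ extension in \cite[Theorem 1]{Fi25}, because that assertion is false. Already for scalar systems, $G$ contains a term of order $d^2\log d$, where $d$ is the safety margin, if the unstable eigenvalue has nonzero derivative with respect to the parameter. In the presence of a periodic orbit, $G$ need not have even a one-sided derivative at $\partial R$.

In place of normal forms, our proof uses bounded solutions of the inhomogeneous variational equation. Their connection with transversality is classical \cite{Sa74,Ma77,Pl77}. The free term along the vector field, and the passage to nonlinear trajectories by a contraction, come from shadowing theory for flows \cite{Pi97,Pa12}. We prove the versions we need, in which only the parameter may be varied. The main new step is to use them to bound the second order sensitivities by powers of the first order ones. The case $\theta=1$ resembles the distance estimates for Julia sets obtained from Koebe's theorem \cite{Mi06}, although no conformality is available here.

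Section~\ref{sec:back} fixes notation, and Section~\ref{sec:ex} examines an example with a periodic orbit. Section~\ref{sec:res} states the results, Sections~\ref{sec:p1} and~\ref{sec:p2} prove them, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

Let $J\subset\R^m$ be open and fix $p_0\in J$. Let $V_p$, $p\in J$, be complete vector fields on $\R^n$ such that $V_p(x)$ is $C^2$ in $(x,p)$. Their flow $\phi_{(t,p)}(x)$ is then $C^2$ in $(t,x,p)$. Let $X^s_p$ be a continuous family of hyperbolic SEPs. The disturbance is a $C^2$ map $y:J\to\R^n$, which gives the state when the disturbance ends. We write $|\cdot|$ for the Euclidean norm, $d$ for the Euclidean distance, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries of a matrix.

A {\it critical element} is an equilibrium or a periodic orbit. For a family $X_p$ of hyperbolic critical elements, $W^s(X_p)$ and $W^u(X_p)$ denote the stable and unstable manifolds, and $W^s(X_J)=\{(x,p):x\in W^s(X_p)\}$. The sets
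\[
\mathcal W=W^s(X^s_J),\qquad R=\{p\in J:(y(p),p)\in\mathcal W\}
\]
are open. Closures and boundaries are taken in $\R^n\times J$ and in $J$. Define
\[
x(t,p)=\phi_{(t,p)}(y(p)),\qquad S(t,p)=D_p\,x(t,p),\qquad F(p)=\sup_{t\ge0}\|S(t,p)\|_1 .
\]
Following \cite{Fi25}, set $G=1/F$ on $\overline R$, with $1/\infty=0$. We extend $G$ by zero to $J\setminus\overline R$.

Our hypotheses on the vector field concern the closed invariant set
\[
\Sigma=\{x:(x,p_0)\in\partial\mathcal W\}
\]
and the linear spaces
\[
E^{\pm}(x)=\{v\in\R^n: D_x\phi_{(t,p_0)}(x)v\to0\text{ as }t\to\pm\infty\}.
\]
The stable and unstable manifolds of a hyperbolic critical element of $V_{p_0}$ have tangent spaces $E^+(x)+\R V_{p_0}(x)$ and $E^-(x)+\R V_{p_0}(x)$, respectively. Given $p^*\in J$, we call a function $\zeta:[0,\infty)\to\R^n$ {\it bounded modulo the flow} if its distance from $\R V_{p^*}(x(t,p^*))$ is bounded over $t\ge0$.

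The setting of \cite{Fi25} is that of the following result, in which $\Sigma$ is the RoA boundary of $X^s_{p_0}$. We use it only in Corollary~\ref{cor:conj}.

\begin{proposition}[{\cite{Fi22,Fi23}; see \cite[Section II]{Fi25}}]\label{prop:FH}
Let the family $V_p$ be continuous in the strong $C^1$ topology. Suppose that the nonwandering points of $V_{p_0}$ in $\partial W^s(X^s_{p_0})$ form finitely many hyperbolic critical elements $X^i_{p_0}$, whose stable and unstable manifolds are transverse. Suppose that some neighborhood of infinity contains no nonwandering point and no orbit diverging in both time directions, and that the generic continuity conditions of \cite[Theorem 4.17]{Fi23} hold at $p_0$. Then, for $J$ sufficiently small,
\[
\partial W^s(X^s_{p_0})=\bigcup_iW^s(X^i_{p_0}),\qquad \partial\mathcal W=\bigcup_iW^s(X^i_J).
\]
\end{proposition}

\section{Motivating Example}\label{sec:ex}

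Let $g(r)=r(1-r^2)/(1+r^2)$. On $[0,1]$ this function attains its maximum $\bar g$ at a single point $\bar r<1/2$. Consider the smooth planar system given in polar coordinates by
\[
\dot r=-g(r),\qquad \dot\vartheta=1,
\]
with Cartesian initial condition $y(p)=(1-p,0)$, $|p|<1/2$. The origin is a SEP, and its RoA boundary is the unit circle, a hyperbolic repelling periodic orbit. Thus $R=(0,1/2)$, the safety margin is $p$, and \cite[Theorem 1]{Fi25} does not apply.

At $p=0$ we have $\|S(t,0)\|_1\ge e^t$, so $G(0)=0$. For $p>0$,
\begin{equation}\label{eq:ex}
\frac{g(1-p)}{G(p)}=\sup_{t\ge0}\,g(r(t))\,(|\cos t|+|\sin t|)\in[\bar g,\sqrt2\,\bar g].
\end{equation}
Since $g(1-p)=p+O(p^2)$, the function $G$ is comparable to the safety margin.

However, $G(p)/p$ has no limit as $p\downarrow0$. Let $t_p$ be the time at which $r=\bar r$. It is continuous in $p$ and tends to infinity as $p\downarrow0$. If $t_p\in\pi/4+\pi\Z$, the supremum in \eqref{eq:ex} equals $\sqrt2\,\bar g$. If $t_p\in\pi\Z$, it is at most $\max_{t\in\R}g(\varrho(t))(|\cos t|+|\sin t|)<\sqrt2\,\bar g$, where $\varrho$ is the radial solution with $\varrho(0)=\bar r$. Once periodic orbits are admitted, we can therefore hope for Lipschitz continuity at $\partial R$, but not for differentiability.

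\section{Main Results}\label{sec:res}

\subsection{Bounding Safety Margins via Trajectory Sensitivities}

The first two assumptions are imposed at the single parameter value $p_0$.

\begin{assumption}\label{as:lim}
There is a compact invariant set $\Lambda\subset\Sigma$ such that $d(\phi_{(t,p_0)}(x),\Lambda)\to0$ as $t\to\infty$ for every $x\in\Sigma$, and $\sup_{t\ge0}\|D_x\phi_{(t,p_0)}(x)\|=\infty$ for every $x\in\Lambda$.
\end{assumption}

\begin{assumption}\label{as:tr}
If $x\in\Sigma$ has a bounded full orbit under $V_{p_0}$, then $E^+(x)+E^-(x)+\R V_{p_0}(x)=\R^n$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:tr} is the flow version of Ma\~n\'e's transversality condition \cite{Ma77}. Both assumptions hold if the trajectories in $\Sigma$ converge in forward time, and the bounded ones also in backward time, to a compact locally maximal hyperbolic set with nonzero unstable spaces and transverse stable and unstable manifolds. Thus $\Lambda$ may contain horseshoes.
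\end{remark}

The other two assumptions concern the disturbance.

\begin{assumption}\label{as:y}
For every $p^*\in\partial R$ and $f\in\R^n$ there is $\xi\in\R^m$ such that $D_x\phi_{(t,p^*)}(y(p^*))f+S(t,p^*)\xi$ is bounded modulo the flow.
\end{assumption}

\begin{assumption}\label{as:nz}
For every $p\in R$, $S(\cdot,p)$ is not identically zero.
\end{assumption}

\begin{remark}\label{rem:id}
Assumption~\ref{as:y} is a linearized form of \cite[Assumption 1]{Fi25}. Assumption~\ref{as:nz} is \cite[Assumption 2]{Fi25}, and serves only to make $G$ finite. Both are automatic if $V_p$ does not depend on $p$ and $y(p)=p$, since one can take $\xi=-f$. In that case $R$ is the RoA itself.
\end{remark}

We say that $p^*\in\partial R$ has {\it codimension one} if there is a subspace $H^*\subset\R^m$ of dimension $m-1$ such that $S(t,p^*)\xi$ is bounded modulo the flow for every $\xi\in H^*$. When $m=1$, every point of $\partial R$ has codimension one.

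\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lim} and~\ref{as:tr} hold and let $\rho>0$. There are an open ball $J_0$ centered at $p_0$ and a number $\theta\in(0,1)$ such that the following holds for every disturbance which satisfies $|y|\le\rho$ and Assumptions~\ref{as:y} and~\ref{as:nz} on $J_0$.
\begin{enumerate}
\item[(a)] $G$ is finite and continuous on $J_0$. It is positive and locally Lipschitz on $R\cap J_0$, and vanishes at every point of $\partial R\cap J_0$.
\item[(b)] Every $p^*\in\partial R\cap J_0$ has a neighborhood on which $G^{2-\theta}$ is Lipschitz and, for some $C>0$,
\begin{equation}\label{eq:main}
C^{-1}G(p)^{2-\theta}\le d(p,\partial R)\le C\,G(p)^\theta\qquad(p\in R).
\end{equation}
In particular, $G$ is H\"older continuous there with exponent $1/(2-\theta)>1/2$.
\item[(c)] If $p^*$ has codimension one, then (b) holds with $\theta$ replaced by $1$.
\end{enumerate}
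\end{theorem}

Corollary~\ref{cor:conj} settles the conjecture of \cite[Remark 7]{Fi25}. Of Assumptions 3--6 in that paper (smoothness, nonresonance, restriction of periodic orbits, and uniqueness of the maximizing time), only $C^2$ smoothness is retained.

\begin{corollary}\label{cor:conj}
Suppose that the conditions of Proposition~\ref{prop:FH} and Assumption~\ref{as:nz} hold, and that the graph of $y$ is transverse to each $W^s(X^i_J)$. Then Theorem~\ref{thm:main} applies. In particular, for $J$ sufficiently small,
\[
\partial R=\{p\in\overline R:G(p)=0\}.
\]
Part (c) applies whenever $y(p^*)$ lies in a codimension one stable manifold $W^s(X^i_{p^*})$ of an equilibrium or a periodic orbit.
\end{corollary}

\subsection{Sharpness of the Bounds}

Theorem~\ref{thm:sharp} shows that $\theta$ must depend on the system, even if there are no periodic orbits.

\begin{theorem}\label{thm:sharp}
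Fix $\theta\in(0,1]$ and one of the two inequalities in \eqref{eq:main}. There is a real analytic vector field, independent of $p$, which with $y(p)=p$ satisfies Assumptions~\ref{as:lim}--\ref{as:nz}, and for which that inequality fails for every $C$ in every neighborhood of a point $p^*=p_0\in\partial R$. The set $\Lambda$ consists of finitely many hyperbolic equilibria. For the right inequality one can take $n=2$; for the left one, $n$ depends on $\theta$.
\end{theorem}

Consequently $1/2$ is the largest H\"older exponent of $G$ common to all systems covered by Theorem~\ref{thm:main}. The next result shows that $G$ can fail to be $C^2$ even in the simplest case of codimension one.

\begin{theorem}\label{thm:log}
Let $n=m=1$ and let $V$ and $y$ be $C^\infty$. Suppose that $X^u_p<X^s_p$ is a family of hyperbolic equilibria with eigenvalue $\ell(p)>0$, and that $V_p>0$ on $(X^u_p,X^s_p)$. Suppose that $y(p)-X^u_p$ vanishes at $p^*$ with positive derivative. Let $\bar v$ be the maximum of $V_{p^*}$ on $[X^u_{p^*},X^s_{p^*}]$. Then, as $s\downarrow0$,
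\begin{equation}\label{eq:log}
G(p^*+s)=\frac{\ell(p^*)}{\bar v}\,s-\frac{\ell'(p^*)}{\bar v}\,s^2\log\frac1s+O(s^2).
\end{equation}
If $\ell'(p^*)\ne0$, then $G|_{\overline R}$ has no $C^2$ extension to a neighborhood of $p^*$.
\end{theorem}

\begin{remark}
For example, take $y(p)=p$ and $V_p=(1+p\chi)g$ for $p$ near $0$, where $g$ is as in Section~\ref{sec:ex} and $\chi$ is smooth, compactly supported and equal to one on $[-2,2]$. The orbits do not depend on $p$, the RoA boundary of the SEP $x=1$ is one hyperbolic equilibrium, there are no resonances, and $g$ has a unique maximizer in $[0,1]$. Here $\partial R=\{0\}$ and $\ell'(0)=1$, so the last assertion of \cite[Theorem 1]{Fi25} fails. The hypotheses of Theorem~\ref{thm:log}, with $\ell'(p^*)\neq0$, persist under small smooth perturbations, so no genericity assumption removes the obstruction. A logarithmic term does appear in the sensitivity formula of \cite[Section V]{Fi25}, but its unbounded contribution is missing from the limit of $G''$ computed there.
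\end{remark}

\subsection{Reaching the Recovery Boundary from Inside}

The lower bound in \eqref{eq:main} gives a step size rule which needs no derivative of $G$ and no backtracking.

\begin{corollary}\label{cor:alg}
In the setting of Theorem~\ref{thm:main}, let $p^1\in R\cap J_0$ and $p^*\in\partial R\cap J_0$, and suppose that the segment $[p^1,p^*)$ lies in $R$. Let $\eta$ be its unit direction. For all sufficiently small $h>0$, the iteration
\[
p^{k+1}=p^k+h\,G(p^k)^2\eta
\]
remains in $R$ and converges to $p^*$. If $m=1$, the same holds with $G$ in place of $G^2$, and the convergence is then geometric.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

Lemmas~\ref{lem:K}--\ref{lem:exp} do not involve the disturbance, and determine $J_0$ and $\theta$. Lemma~\ref{lem:resp} shows that a perturbation applied at a late time can be offset by an exponentially small change of parameter. The remaining lemmas draw the consequences.

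\begin{lemma}\label{lem:K}
There are $\delta_0>0$ and a compact forward invariant set $K\subset\overline{\mathcal W}$ containing every $(x,p)\in\overline{\mathcal W}$ with $|x|\le\rho$ and $|p-p_0|\le\delta_0$.
\end{lemma}

\begin{proof}
Enlarge $\rho$ so that $\Lambda$ and $X^s_{p_0}$ lie in $\{|x|<\rho\}$. Let $Z(\delta)=\{(x,p)\in\overline{\mathcal W}:|x|\le\rho,\ |p-p_0|\le\delta\}$, which is compact for small $\delta$. By Assumption~\ref{as:lim}, each point of $Z(0)$ satisfies $|\phi_{(t,p_0)}(x)|<\rho$ for some $t\ge1$. By continuity and compactness, there are $t_1$ and $\delta_0>0$ such that each point of $Z(\delta_0)$ satisfies $|\phi_{(t,p)}(x)|<\rho$ for some $t\in[1,t_1]$. As $\overline{\mathcal W}$ is invariant, the trajectory is then back in $Z(\delta_0)$. Hence $K=\{(\phi_{(t,p)}(x),p):(x,p)\in Z(\delta_0),\ 0\le t\le t_1\}$ is forward invariant.
\end{proof}

Write $K_p=\{x:(x,p)\in K\}$. Using a quadratic Lyapunov function for the linearization at $X^s_{p_0}$, choose a small open ellipsoid $U$ centered there with the following properties for all $p$ near $p_0$. The set $\overline U$ is forward invariant, the flow on it contracts at a uniform rate $\kappa>0$, and $X^s_p$ lies in $U$ at a distance from $\partial U$ bounded away from zero. Then $\overline U\subset W^s(X^s_p)$. Contraction and variation of constants give
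\begin{equation}\label{eq:U}
|V_p(\phi_{(t,p)}(x))|\le Ce^{-\kappa t},\qquad \|D^i_{(x,p)}\phi_{(t,p)}(x)\|\le C\qquad(x\in\overline U,\ t\ge0,\ i=1,2).
\end{equation}

A {\it $\delta$-chain for $p$}, where $|p-p_0|\le\delta$, is a sequence $(z_k)_{k\ge0}$ with $d(z_k,K_{p_0})\le\delta$ and $|z_{k+1}-\phi_{(1,p)}(z_k)|\le\delta$ for all $k$. For $k\ge1$ put
\[
A_k=D_x\phi_{(1,p)}(z_{k-1}),\qquad B_k=D_p\phi_{(1,p)}(z_{k-1}),\qquad b_k=V_p(\phi_{(1,p)}(z_{k-1}))=A_kV_p(z_{k-1}).
\]
These quantities and $A_k^{-1}$ are uniformly bounded for $\delta\le\delta_0$. Below, $\delta_{kj}$ is the Kronecker symbol, and scalar sequences $(a_k)$ always have $a_0=0$.

\begin{lemma}\label{lem:green}
There are $\delta\in(0,\delta_0]$ and $\lambda,C_0>0$ such that, for every $\delta$-chain, $j\ge1$ and $f\in\R^n$, the equations
\[
v_k-A_kv_{k-1}-a_kb_k=\delta_{kj}f\qquad(k\ge1)
\]
have a solution $(v_k,a_k)\in\R^n\times\R$, $k\ge0$, which is linear in $f$ and satisfies $|v_k|+|a_k|\le C_0e^{-\lambda|k-j|}|f|$.
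\end{lemma}

\begin{proof}
Put $b_0=0$. For a finitely supported sequence $(w_k)_{k\ge0}$ in $\R^n$ with $w_0=0$, let
\[
r_k(w)=|w_k-A_{k+1}^\intercal w_{k+1}|+|b_k^\intercal w_k|.
\]
We claim that, for some $C_1$ and all small $\delta$,
\begin{equation}\label{eq:adj}
\sup_k|w_k|\le C_1\sup_kr_k(w).
\end{equation}
Otherwise there is a sequence of $\delta$-chains with $\delta\to0$, together with sequences $w$ and indices $j$ such that $\sup_k|w_k|=|w_j|=1$ and $\sup_kr_k(w)\to0$. Since $w_0=0$ and $|w_{k+1}|\le C(|w_k|+r_k(w))$, the indices $j$ tend to infinity. Shift $j$ to zero and pass to a diagonal subsequence. The limit consists of a full orbit $(z_k)_{k\in\Z}$ of $\phi_{(1,p_0)}$ in $K_{p_0}$ and vectors satisfying
\[
|w_k|\le|w_0|=1,\qquad w_k=D_x\phi_{(1,p_0)}(z_k)^\intercal w_{k+1},\qquad w_0^\intercal V_{p_0}(z_0)=0.
\]
Then $w_0^\intercal v=w_k^\intercal D_x\phi_{(k,p_0)}(z_0)v$ for all $k\in\Z$ and all $v$. So $w_0$ annihilates $E^+(z_0)+E^-(z_0)+\R V_{p_0}(z_0)$. If $z_0\in\Sigma$, this contradicts Assumption~\ref{as:tr}. Otherwise $z_0\in W^s(X^s_{p_0})$ and $E^+(z_0)=\R^n$, which is again a contradiction. This proves \eqref{eq:adj}.

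Now fix $j$ and apply \eqref{eq:adj} to $\tilde w_k=e^{-\lambda|k-j|}w_k$. We have
\[
r_k(\tilde w)\le e^{-\lambda|k-j|}r_k(w)+(e^\lambda-1)\|A_{k+1}\|\,|\tilde w_{k+1}|.
\]
Choose $\lambda>0$ so that $C_1(e^\lambda-1)\|A_{k+1}\|\le1/2$ for all chains and all $k$. Absorbing the last term gives
\[
|w_j|\le2C_1\sup_ke^{-\lambda|k-j|}r_k(w)\le2C_1\sum_ke^{-\lambda|k-j|}r_k(w).
\]
Thus the functional $(w_k-A_{k+1}^\intercal w_{k+1},-b_k^\intercal w_k)_{k\ge0}\mapsto w_j^\intercal f$ is well defined on a subspace of the $\ell^1$ space with weights $e^{-\lambda|k-j|}$, and has norm at most $2C_1|f|$. By the Hahn--Banach theorem it is represented by a sequence with $|v_k|,|a_k|\le2C_1e^{-\lambda|k-j|}|f|$. Rearranging the finite sum,
\[
\sum_{k\ge1}w_k^\intercal(v_k-A_kv_{k-1}-a_kb_k)=w_j^\intercal f
\]
for every $w$, which gives the equations. Carry this out for the standard basis vectors $f$ and extend linearly.
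\end{proof}

Fix $\delta,\lambda,C_0$ as in Lemma~\ref{lem:green}, and define
\[
M=1+C_0+C_0\max_{(x,p)\in K}|V_p(x)|\sum_{k\in\Z}e^{-\lambda|k|}.
\]

\begin{lemma}\label{lem:exp}
There is an integer $N_1$ such that the following holds for all $p$ near $p_0$. If $x\in K_p$ and $\phi_{(k,p)}(x)\notin U$ for all integers $0\le k<N_1$, then $\|D_x\phi_{(l-j,p)}(\phi_{(j,p)}(x))\|>M$ for some integers $0\le j\le l\le N_1$.
\end{lemma}

\begin{proof}
Otherwise, letting $N_1\to\infty$ and $p\to p_0$, we obtain $z\in K_{p_0}$ whose iterates under $\phi_{(1,p_0)}$ never enter $U$, and for which all these norms are at most $M$. Then $z\in\Sigma$. A limit point $z'$ of its iterates lies in $\Lambda$ and satisfies $\|D_x\phi_{(k,p_0)}(z')\|\le M$ for all integers $k\ge0$. This contradicts Assumption~\ref{as:lim}.
\end{proof}

Choose the ball $J_0$ with radius at most $\delta$, and so small that for $p\in J_0$ the properties of $U$ and Lemma~\ref{lem:exp} hold and $K_p$ lies within $\delta$ of $K_{p_0}$. The last requirement can be met because $K$ is compact. Choose $\mu\ge\lambda$ with $1+\|D_x\phi_{(1,p)}(x)\|+\|D_p\phi_{(1,p)}(x)\|\le e^\mu$ on $K$, and set
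\[
\theta=\frac{\lambda}{2\mu}\le\frac12.
\]

Now fix $y$ and $p^*\in\partial R\cap J_0$. For the rest of this section, $C$ denotes constants which may depend on these choices, but not on $p$, on the chain or on time indices. For $p\in\overline R\cap J_0$ and integers $k\ge0$, write
\[
x_k=x(k,p),\qquad S_k=S(k,p),\qquad \sigma_k=1+\max_{0\le i\le k}\|S_i\|,\qquad T=\inf\{k:x_k\in U\}.
\]
By Lemma~\ref{lem:K}, $(x_k)$ lies in $K_p$, so it is a $\delta$-chain. The time $T$ is finite exactly when $p\in R$. Also $T\to\infty$ as $p\to p^*$, because the trajectory of $p^*$ avoids $\overline U$. The chain rule and \eqref{eq:U} give
\begin{equation}\label{eq:sig}
\sigma_k\le\sigma_{k+1}\le e^\mu\sigma_k,\qquad \sigma_k\le1+F(p),\qquad F(p)\le C\sigma_T\ \text{ if }p\in R.
\end{equation}

For a $\delta$-chain for $p$, define a linear operator on triples $u=(\xi,(v_k),(a_k))$, with $\xi\in\R^m$, by
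\[
(Lu)_0=v_0-Dy(p)\xi,\qquad (Lu)_k=v_k-A_kv_{k-1}-B_k\xi-a_kb_k\quad(k\ge1).
\]
Here $\xi$ is a change of parameter, and $a_k$ is a change in the duration of the $k$th step. Let $\Phi(l,j)=A_l\cdots A_{j+1}$, with $\Phi(l,l)=I$. If $z_k=x_k$ for $k\le l$, induction on $l$ gives
\begin{equation}\label{eq:id}
\sum_{j=0}^l\Phi(l,j)(Lu)_j=v_l-S_l\xi-\Big(\sum_{k=1}^la_k\Big)V_p(x_l).
\end{equation}
Given an integer $N_*$ and an open ball $J_*$ centered at $p^*$ with closure in $J_0$, call a $\delta$-chain for $p$ {\it admissible} if $p\in\overline R\cap J_*$ and $z_k=x_k$ for $k\le N_*$.

\begin{lemma}\label{lem:resp}
For suitable $N_*$ and $J_*$, and for every admissible chain, $j\ge0$ and $f\in\R^n$, there is a triple $u^j(f)$, linear in $f$, with $(Lu^j(f))_k=\delta_{kj}f$ for all $k\ge0$ and
\begin{equation}\label{eq:resp}
|\xi|\le Ce^{-\lambda j}|f|,\qquad |v_k|+|a_k|\le\big(C_0e^{-\lambda|k-j|}+Ce^{-\lambda j}\big)|f|.
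\end{equation}
\end{lemma}

\begin{proof}
We begin with a truncation procedure. Suppose that $\zeta(t)=D_x\phi_{(t,p^*)}(y(p^*))f+S(t,p^*)\xi$ is bounded modulo the flow. Choose scalars $\tau_k$, with $\tau_0=0$, such that $v_k=\zeta(k)+\tau_kV_{p^*}(x(k,p^*))$ is bounded, and put $a_k=\tau_k-\tau_{k-1}$. Along the trajectory of $p^*$, this triple solves $Lu=(f,0,0,\dots)$.

Replace $v_k$ and $a_k$ by zero for $k>N_*$, and apply the operator $L$ of an admissible chain. The result is $(f,0,0,\dots)+(e_k)$. Here $\sup_{k>N_*}|e_k|$ is bounded independently of $N_*$. For fixed $N_*$, $\max_{k\le N_*}|e_k|\to0$ as $p\to p^*$. By choosing first $N_*$ large and then $J_*$ small, we can therefore make $\sum_ke^{-\lambda k}|e_k|$ as small as we wish, with $\sup_k|e_k|\le C$, uniformly over admissible chains.

Apply this to each standard basis vector $f$, with $\xi$ given by Assumption~\ref{as:y}. Subtract the sum over $j\ge1$ of the solutions of Lemma~\ref{lem:green} with data $e_j$, taken with zero parameter component. The sum converges absolutely in each coordinate and is uniformly bounded. We obtain a uniformly bounded triple with $Lu=(f',0,0,\dots)$ and $|f'-f|\le(1+C_0)\sum_ke^{-\lambda k}|e_k|$. We may thus arrange that the matrix with columns $f'$ is within $1/2$ of the identity. Linear combinations of these triples give $u^0(f)$ for every $f$.

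For $j\ge1$, take the solution $(v,a)$ of Lemma~\ref{lem:green} and set $u^j(f)=(0,v,a)-u^0(v_0)$. Since $|v_0|\le C_0e^{-\lambda j}|f|$, the bounds \eqref{eq:resp} follow.
\end{proof}

\begin{lemma}\label{lem:grow}
For $p\in\overline R\cap J_*$ and every finite $k\le T$, we have $e^{\lambda k}\le C\sigma_k$.
\end{lemma}

\begin{proof}
Use the chain $(x_k)$, and let $N_1\le k\le T$. Lemma~\ref{lem:exp}, applied to $x_{k-N_1}$, gives indices $k-N_1\le j\le l\le k$ and a unit vector $f$ with $|\Phi(l,j)f|>M$. Let $\xi$ be the parameter component of $u^j(f)$. By \eqref{eq:id}, \eqref{eq:resp} and the definition of $M$,
\[
M<M-1+C(k+1)e^{-\lambda j}+\sigma_k|\xi|.
\]
Hence there is $k_0\ge N_1$, independent of $p$, such that
\begin{equation}\label{eq:half}
\sigma_k|\xi|\ge1/2\qquad\text{if }k_0\le k\le T.
\end{equation}
As $|\xi|\le Ce^{-\lambda(k-N_1)}$, this proves the lemma for $k\ge k_0$. For $k<k_0$, use $\sigma_k\ge1$.
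\end{proof}

Lemma~\ref{lem:grow} and \eqref{eq:sig} show that $F(p^*)=\infty$, and that $F(p)\to\infty$ as $p\to p^*$ in $\overline R$. Shrink $J_*$ so that $F\ge2$ on $\overline R\cap J_*$. Writing $F$ for $F(p)$, we then have for $p\in R\cap J_*$ and all $k$
\begin{equation}\label{eq:F}
C^{-1}\sigma_T\le F\le C\sigma_T,\qquad T+1\le C\log F,\qquad \sigma_k\le C\min\{F,e^{\mu k}\}.
\end{equation}
At a point of codimension one, the bound on $\xi$ in \eqref{eq:resp} can be matched to the actual size of the sensitivity.

\begin{lemma}\label{lem:one}
Let $p^*$ have codimension one. After enlarging $N_*$ and shrinking $J_*$, the triples $u^j(f)$ in Lemma~\ref{lem:resp} can be chosen so that also
\begin{equation}\label{eq:star}
\sigma_k|\xi|\le Ce^{-\lambda(j-k)}|f|\qquad\text{whenever $k\le j$ and $z_i=x_i$ for all $i<k$.}
\end{equation}
Moreover, for $p\in R\cap J_*$,
\begin{equation}\label{eq:geo}
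\sigma_i\le Ce^{-\lambda(k-i)}\sigma_k\qquad(0\le i\le k\le T).
\end{equation}
\end{lemma}

\begin{proof}
Enlarging $N_*$ and shrinking $J_*$ only reduces the class of admissible chains, so Lemma~\ref{lem:resp} remains valid with the same constants. Apply the truncation procedure with $f=0$ and with $\xi$ running through a basis of $H^*$, and subtract $\sum_{j\ge0}u^j(e_j)$. This gives $m-1$ uniformly bounded solutions of $Lu=0$. By \eqref{eq:resp}, their parameter components can be made as close to the chosen basis as we wish. They therefore span a hyperplane $H$, depending on the chain, such that every $\eta\in H$ is the parameter component of a solution of $Lu=0$ which is linear in $\eta$ and bounded by $C|\eta|$. By \eqref{eq:id}, if the chain agrees with the trajectory up to index $i$, then
\begin{equation}\label{eq:H}
|S_i\eta|\le C(i+1)|\eta|\qquad(\eta\in H).
\end{equation}

Subtract such a solution from $u^j(f)$ so that $\xi$ becomes orthogonal to $H$. The subtracted solution is bounded by $Ce^{-\lambda j}|f|$, so \eqref{eq:resp} still holds with the same $C_0$.

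Let $k\ge1$ be as in \eqref{eq:star}, and let $i<k$. The left side of \eqref{eq:id} vanishes for $l=i$, so \eqref{eq:resp} gives
\[
|S_i\xi|\le C\big(e^{-\lambda(j-i)}+(i+1)e^{-\lambda j}\big)|f|\le Ce^{-\lambda(j-i)}|f|.
\]
Since $\xi$ is orthogonal to the hyperplane $H$, \eqref{eq:H} implies
\[
\|S_i\|\,|\xi|\le|S_i\xi|+C(i+1)|\xi|\le Ce^{-\lambda(j-i)}|f|.
\]
Taking the maximum over $i<k$ and using $\sigma_k\le e^\mu\sigma_{k-1}$ proves \eqref{eq:star}. For $k=0$ it follows directly from \eqref{eq:resp}.

For \eqref{eq:geo}, repeat the proof of \eqref{eq:half} with the new triples, increasing $k_0$ if necessary. If $k\ge k_0$ and $i\le k-N_1$, then the index $j\ge k-N_1$ and the vector $\xi$ found there satisfy
\[
\sigma_i\le2\sigma_k\sigma_i|\xi|\le Ce^{-\lambda(j-i)}\sigma_k\le Ce^{-\lambda(k-i)}\sigma_k .
\]
In the remaining cases $k-i$ is bounded, and $\sigma_i\le\sigma_k$ suffices.
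\end{proof}

\begin{lemma}\label{lem:second}
For $p\in R\cap J_*$ we have $\sup_{t\ge0}\|D_p^2x(t,p)\|\le CF^{3-\theta}$. If $p^*$ has codimension one, the bound improves to $CF^2$.
\end{lemma}

\begin{proof}
Let $q(t)$ be a second partial derivative of $x(t,p)$ with respect to $p$. Differentiating $x_k=\phi_{(1,p)}(x_{k-1})$ twice gives $q(0)=f_0$ and $q(k)=A_kq(k-1)+f_k$, with $|f_k|\le C\sigma_k^2$. By \eqref{eq:F} and $\theta\mu=\lambda/2$,
\[
\sum_je^{-\lambda j}|f_j|\le CF^{2-\theta}\sum_je^{-\lambda j+\theta\mu j}\le CF^{2-\theta}.
\]
Fix $l$ and let $(\xi,v,a)=\sum_{j\le l}u^j(f_j)$, for the chain $(x_k)$. Then \eqref{eq:resp} yields
\[
|\xi|\le CF^{2-\theta},\qquad |v_l|\le CF^2,\qquad \sum_{k\le l}|a_k|\le C\sum_{j\le l}\sigma_j^2+ClF^{2-\theta}.
\]
By \eqref{eq:U}, $|V_p(x_l)|\le Ce^{-\kappa\max\{l-T,0\}}$. Therefore
\[
|V_p(x_l)|\sum_{k\le l}|a_k|\le C\sum_{j\le T}\sigma_j^2+CF^2+C(T+1)F^{2-\theta},
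\]
and the last term is at most $CF^2$ by \eqref{eq:F}. The left side of \eqref{eq:id} equals $q(l)$, so
\begin{equation}\label{eq:q}
|q(l)|\le C\Big(F^2+F|\xi|+\sum_{j\le T}\sigma_j^2\Big).
\end{equation}
In general this is at most $C(F^{3-\theta}+F^2\log F)\le CF^{3-\theta}$.

In codimension one, use the triples of Lemma~\ref{lem:one}. By \eqref{eq:geo}, $\sum_{j\le T}\sigma_j\le CF$ and $\sum_{j\le T}\sigma_j^2\le CF^2$. By \eqref{eq:star} with $k=\min\{j,T\}$,
\[
|\xi|\le C\sum_{j\le T}\sigma_j+C\sum_{j>T}e^{-\lambda(j-T)}\frac{F^2}{\sigma_T}\le CF.
\]
So the right side of \eqref{eq:q} is at most $CF^2$. In both cases, the chain rule gives $|q(t)|\le C(|q(l)|+F^2)$ for $l\le t\le l+1$.
\end{proof}

\begin{lemma}\label{lem:shadow}
For $p\in R$ sufficiently close to $p^*$ we have $d(p,\partial R)\le Ce^{-\lambda T}$. If $p^*$ has codimension one, then $d(p,\partial R)\le C/F$.
\end{lemma}

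\begin{proof}
We join the trajectory of $p$ to one that never recovers, and then correct the junction by changing the parameter.

{\it The chain.} Let $0<\epsilon\le\delta$, and let $Z$ be the compact set of points of $K_{p^*}$ whose iterates under $\phi_{(1,p^*)}$ never enter $U$. By compactness of $K$ there is $N_2$ such that, for $p$ close to $p^*$, every $x\in K_p$ with $\phi_{(k,p)}(x)\notin U$ for $0\le k<N_2$ is within $\epsilon$ of $Z$. Put $N=T-N_2$, and choose $z\in Z$ with $|z-x_N|\le\epsilon$. Define
\[
z_k=x_k\quad(k<N),\qquad z_k=\phi_{(k-N,p^*)}(z)\quad(k\ge N).
\]
For $p$ close enough to $p^*$, we have $N>N_*$ and this is an admissible chain for $p$. Its defects $e_0=0$, $e_k=\phi_{(1,p)}(z_{k-1})-z_k$ vanish for $k<N$, and satisfy $|e_k|\le\epsilon$ for $k\ge N$. Until $\epsilon$ is fixed below, all constants are independent of $\epsilon$ and $N_2$.

{\it A right inverse.} For nondecreasing positive weights with $\omega_k=1$ for $k\ge N$, define
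\[
\|u\|_{\mathcal X}=\frac{|\xi|}{\omega_0}+\sup_k\frac{|v_k|+|a_k|}{\omega_k},\qquad \|(f_k)\|_{\mathcal Y}=\sup_k\frac{|f_k|}{\omega_k^2}.
\]
We construct a linear right inverse $\mathcal R$ of $L$ with $\|\mathcal Rf\|_{\mathcal X}\le C\|f\|_{\mathcal Y}$. Suppose that $|f_j|\le\omega_j^2$ for all $j$.

In the general case take $\omega_k=e^{-\lambda(N-k)}$ for $k\le N$, and $\mathcal Rf=\sum_ju^j(f_j)$. Since $\sum_je^{-\lambda j}\omega_j^2\le Ce^{-\lambda N}$, \eqref{eq:resp} gives $|\xi|\le C\omega_0$. Using $e^{-\lambda|k-j|}\le e^{\lambda k}e^{-\lambda j}$, it also gives $|v_k|+|a_k|\le C\omega_k$ for $k\le N$. For $k>N$ the same bound follows from $|f_j|\le1$.

In codimension one take $\omega_k=\sigma_k/\sigma_N$ for $k\le N$, and modify the triples $u^j(f_j)$ of Lemma~\ref{lem:one} as follows. With $i=\min\{j,N\}$, replace $a_i$ by $a_0+\dots+a_i$, and replace $(v_k,a_k)$ by $(S_k\xi,0)$ for $k<i$. By \eqref{eq:id}, the old value of $v_k$ for $k<i$ was $S_k\xi+(a_0+\dots+a_k)V_p(x_k)$, so the image under $L$ is unchanged. By \eqref{eq:star} and \eqref{eq:resp}, the modified triple satisfies
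\begin{align*}
|\xi|&\le Ce^{-\lambda(j-i)}\omega_j^2/\sigma_i,\\
|v_k|+|a_k|&\le\sigma_k|\xi|&&(k<i),\\
|v_k|+|a_k|&\le C\big(e^{-\lambda|k-j|}+e^{-\lambda j}\big)\omega_j^2&&(k\ge i).
\end{align*}
For $j\le N$ its $\mathcal X$ norm is therefore at most $C\omega_j$, and $\sum_{j\le N}\omega_j\le C$ by \eqref{eq:geo}. For $j>N$ we have $i=N$, and the sums of the three bounds over $j>N$ are at most $C\omega_0$, $C\omega_k$ and $C$, respectively. So the sum of all the modified triples defines $\mathcal R$.

{\it The correction.} Consider the equations
\begin{equation}\label{eq:nl}
z_0+v_0=y(p+\xi),\qquad z_k+v_k=\phi_{(1+a_k,\,p+\xi)}(z_{k-1}+v_{k-1})\quad(k\ge1).
\end{equation}
They read $Lu=e+Q(u)$, where $Q(u)$ is the sequence of Taylor remainders and $Q(0)=0$. The flow and $y$ are $C^2$, the chain lies in a fixed compact set, and $\omega_0\le\omega_{k-1}\le\omega_k$. Hence, for $u,u'$ of small norm,
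\[
\|Q(u)-Q(u')\|_{\mathcal Y}\le C\big(\|u\|_{\mathcal X}+\|u'\|_{\mathcal X}\big)\|u-u'\|_{\mathcal X}.
\]
Also $\|e\|_{\mathcal Y}\le\epsilon$. For small $\epsilon$, the map $u\mapsto\mathcal R(e+Q(u))$ is thus a contraction of a closed ball of radius $C\epsilon$ centered at zero. Its fixed point solves \eqref{eq:nl}.

Now fix $\epsilon$ so small that, in addition, $p+\xi\in J_0$, $|a_k|\le1/2$, and $|v_k|$ is less than half the distance from $X^s_{p+\xi}$ to $\partial U$. By \eqref{eq:nl}, the trajectory of $p+\xi$ passes through $z_k+v_k$ at times tending to infinity. Since $z_k\notin U$, it does not converge to the SEP. The segment from $p$ to $p+\xi$ therefore meets $\partial R$, and $d(p,\partial R)\le|\xi|\le C\omega_0$.

As $N_2$ is now fixed, $\omega_0\le Ce^{-\lambda T}$ in the general case. In codimension one, $\omega_0\le\sigma_0e^{\mu N_2}/\sigma_T\le C/F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
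Near any point of $R\cap J_0$, all trajectories lie in $U$ after a common finite time. By \eqref{eq:U}, $S$ and $D_pS$ are then locally bounded in $p$, uniformly in $t\ge0$. So $F$ is finite and locally Lipschitz on $R\cap J_0$, and it is positive by Assumption~\ref{as:nz}. The same holds for $G$. We saw after Lemma~\ref{lem:grow} that $G(p^*)=0$ and $G(p)\to0$ as $p\to p^*$, for every $p^*\in\partial R\cap J_0$. This proves (a).

Let $\gamma=2-\theta$ in case (b), and $\gamma=1$ in case (c). Each $p\in R\cap J_*$ is the center of a ball in $R\cap J_*$ on which $F$ varies by at most a factor of two. By Lemma~\ref{lem:second}, every function $\|S(t,\cdot)\|_1$ has Lipschitz constant at most $CF(p)^{1+\gamma}$ on this ball, and so does their supremum $F$. Hence $G^\gamma=F^{-\gamma}$ has Lipschitz constant at most $C$ there, with $C$ independent of $p$.

Now take any segment in $J_*$. If it lies in $R$, the local bounds combine along it. If not, apply them from each endpoint that lies in $R$ up to the first point of $\partial R$, where $G$ is continuous and zero. This shows that $G^\gamma$ is Lipschitz on $J_*$. Comparing $p$ with a nearest point of $\partial R$ gives $G(p)^\gamma\le Cd(p,\partial R)$ near $p^*$.

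The upper bound in (c) is the second assertion of Lemma~\ref{lem:shadow}. For (b), \eqref{eq:F} gives $F\le Ce^{\mu T}$, so the first assertion yields $d(p,\partial R)\le CG(p)^{\lambda/\mu}\le CG(p)^\theta$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp}--\ref{thm:log} and the Corollaries}\label{sec:p2}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
By Proposition~\ref{prop:FH}, $\Sigma=\partial W^s(X^s_{p_0})=\bigcup_iW^s(X^i_{p_0})$. Let $\Lambda=\bigcup_iX^i_{p_0}$. A critical element in the RoA boundary cannot be attracting. Being hyperbolic, it has an expanding direction, and Assumption~\ref{as:lim} follows.

The $\alpha$-limit set of a bounded orbit in $\Sigma$ is a connected invariant set of nonwandering points in $\Sigma$, so it is a single $X^i_{p_0}$. The orbit thus lies in some $W^u(X^i_{p_0})\cap W^s(X^j_{p_0})$, and transversality gives Assumption~\ref{as:tr}.

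Let $p^*\in\partial R$. Then $(y(p^*),p^*)\in\partial\mathcal W$ lies in some $W^s(X^j_J)$. Let $\mathcal T$ be the tangent space of this manifold at that point. We claim that
\[
D_x\phi_{(t,p^*)}(y(p^*))v+D_p\phi_{(t,p^*)}(y(p^*))\xi
\]
is bounded modulo the flow for every $(v,\xi)\in\mathcal T$. Consider the time-one map if $X^j$ is an equilibrium, and a Poincar\'e map if it is a periodic orbit. On its $C^1$ family of local stable manifolds, this map has the form $(s,p)\mapsto(h(s,p),p)$, where $\|D_sh\|\le c<1$ in a suitable norm and $D_ph$ is bounded. Iterates of a tangent vector therefore stay bounded. In the periodic case these iterates differ from the linearized flow at the return times by multiples of the vector field. The gaps between return times are bounded, and the linearized flow preserves the vector field, so the claim follows.

Given $f\in\R^n$, transversality of the graph of $y$ provides $\xi$ with $(f+Dy(p^*)\xi,\xi)\in\mathcal T$. By the claim, Assumption~\ref{as:y} holds. If $\mathcal T$ has codimension one, then $H^*=\{\xi:(Dy(p^*)\xi,\xi)\in\mathcal T\}$ has dimension $m-1$, so $p^*$ has codimension one. Finally, $y$ is bounded near $p_0$, so Theorem~\ref{thm:main} applies.
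\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In both constructions $J=\R^n$, $p^*=p_0=0$, and $\Sigma$ is the RoA boundary. Assumptions~\ref{as:y} and~\ref{as:nz} hold by Remark~\ref{rem:id}.

{\it The left inequality.} We build a cascade in which each stage squares a perturbation and passes it to a slower stage. The first order sensitivities do not detect this coupling. Fix an integer $r\ge1$ and $\epsilon\in(0,1)$, and put $n=2r+1$ and $\lambda_i=\epsilon^{i-1}$. Consider
\begin{align*}
\dot\beta_i&=\lambda_i\sin\beta_i&&(1\le i\le r),\\
\dot\alpha_i&=\lambda_i\sin\alpha_i-(1+\cos\alpha_i)h_{i-1}^2&&(1\le i\le r+1),
\end{align*}
where $h_0=0$ and $h_i=\sin(\beta_i-\alpha_i)$. Each point of $\pi\Z^n$ is an equilibrium whose Jacobian is diagonal, with entries $\pm\lambda_i$. The hyperplanes on which a coordinate is an odd multiple of $\pi$ are invariant. So the SEP $(\pi,\dots,\pi)$ has its RoA inside $(-\pi,3\pi)^n$.

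Unless $\alpha_i$ is an odd multiple of $\pi$, the variable $Y_i=\tan(\alpha_i/2)$ satisfies
\begin{equation}\label{eq:Y}
\dot Y_i=\lambda_iY_i-h_{i-1}^2 .
\end{equation}
The solutions are $ce^{\lambda_it}+\int_t^\infty e^{\lambda_i(t-\tau)}h_{i-1}(\tau)^2d\tau$. If $h_{i-1}\to0$ as $t\to\pm\infty$, so does the integral. By induction on $i$, every coordinate of every trajectory is either a constant odd multiple of $\pi$, or tends to an even multiple of $\pi$ in backward time and to a multiple of $\pi$ in forward time. Hence Assumption~\ref{as:lim} holds with the finite set $\Lambda=\Sigma\cap\pi\Z^n$, which contains no sink.

Given a trajectory, let $P$ be the invariant affine subspace obtained by freezing those of its coordinates which are odd multiples of $\pi$. The backward limit is a source within $P$, so $E^-$ contains the tangent space of $P$. The stable eigenspace of the forward limit contains every frozen direction. Its stable manifold is therefore transverse to $P$ near that equilibrium, and by invariance along the whole trajectory. This verifies Assumption~\ref{as:tr}.

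For small $s>0$, let $p_s$ have all coordinates equal to $2\arctan s$. Along its trajectory every $h_i$ vanishes, so $p_s\in R$ and $0\in\partial R$. The matrix $S(t,p_s)$ is diagonal, with entries of the form $\sin\alpha_i(t)/\sin\alpha_i(0)\in(0,1/s]$. Thus
\begin{equation}\label{eq:Gs}
G(p_s)\ge s/n.
\end{equation}
Now change only $\alpha_1(0)$, so that $Y_1(0)=s(1-\eta)$ with $0<\eta<1$. This moves the initial condition by at most $2s\eta$. We have $\tan(\beta_i/2)=se^{\lambda_it}$ and, by \eqref{eq:Y}, $Y_i=se^{\lambda_it}(1-\Delta_i(t))$, where
\[
\Delta_1=\eta,\qquad \Delta_{i+1}(t)=\frac1s\int_0^te^{-\lambda_{i+1}\tau}h_i(\tau)^2d\tau .
\]
Suppose that this trajectory recovers. Then every $Y_i\to+\infty$. As the $\Delta_i$ are nondecreasing, $0\le\Delta_i(t)<1$ for all $t\ge0$.

Define $t_i$ by $se^{\lambda_it_i}=1/2$, and put $\eta_i=\Delta_i(t_i-1)$. For small $s$ we have $t_1\ge1$ and $t_{i+1}-1\ge t_i$. For $i\le r$ and $t\in[t_i-1,t_i]$,
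\[
0<Y_i\le\tan(\beta_i/2)\le\frac12,\qquad \tan(\beta_i/2)-Y_i\ge\frac{\eta_i}{2e},\qquad e^{-\lambda_{i+1}t}\ge s^\epsilon .
\]
So $h_i^2\ge c\eta_i^2$ on this interval, with an absolute constant $c>0$. With $\Gamma=cs^{\epsilon-1}$ we obtain $\eta_{i+1}\ge\Gamma\eta_i^2$, and therefore
\[
\Gamma>\Gamma\eta_{r+1}\ge(\Gamma\eta)^{2^r}.
\]
This is impossible for $\eta=\Gamma^{2^{-r}-1}$, which is less than one for small $s$. For that value the trajectory does not recover, so
\[
d(p_s,\partial R)\le Cs^{1+(1-\epsilon)(1-2^{-r})}.
\]
Choose $r$ and $\epsilon$ so that the exponent exceeds $2-\theta$. By \eqref{eq:Gs}, $d(p_s,\partial R)/G(p_s)^{2-\theta}\to0$ as $s\to0$.

{\it The right inequality.} Let $0<\epsilon<\theta$ and consider
\[
\dot x_1=\epsilon\sin x_1,\qquad \dot x_2=x_2\cos x_1-\frac{2x_2^3}{1+x_2^2}.
\]
The SEP $(\pi,0)$ has RoA $(0,2\pi)\times\R$. On each boundary line $\dot x_2=g(x_2)$, with $g$ as in Section~\ref{sec:ex}. Each line carries a hyperbolic source at $x_2=0$ and hyperbolic saddles at $x_2=\pm1$, and every trajectory on it converges to one of them. The nonconstant bounded full orbits issue from the source. So Assumptions~\ref{as:lim} and~\ref{as:tr} hold.

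For $p=(s,0)$ with small $s>0$, the safety margin is $s$. Also $\partial x_2(t)/\partial p_2=(\sin x_1(t)/\sin s)^{1/\epsilon}$, so $G(p)\le s^{1/\epsilon}$. Hence $d(p,\partial R)/G(p)^\theta\ge s^{1-\theta/\epsilon}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Write $p=p^*+s$ and $\zeta=x-X^u_p$. Then $\dot\zeta=W(\zeta,p)$, where $W(\zeta,p)=V_p(X^u_p+\zeta)$ is positive on $(0,\zeta^s)$, $\zeta^s=X^s_p-X^u_p$, with simple zeros at both ends. Let $\zeta_0(p)=y(p)-X^u_p$. Differentiating $t=\int_{\zeta_0}^{\zeta}dz/W(z,p)$ with respect to $p$ gives
\[
\partial_p\zeta=W(\zeta,p)\left(\frac{\zeta_0'(p)}{W(\zeta_0,p)}+\int_{\zeta_0}^{\zeta}\frac{\partial_pW(z,p)}{W(z,p)^2}\,dz\right).
\]
Abbreviate $\ell=\ell(p^*)$ and $\ell'=\ell'(p^*)$. The first term in parentheses is $1/(\ell s)+O(1)$.

Split the integral at a fixed point $\zeta_1$ of $(0,\zeta^s(p^*))$. Near $z=0$ the integrand is $\ell'(p)/(\ell(p)^2z)+O(1)$, so the integral from $\zeta_0$ to $\zeta_1$ is $(\ell'/\ell^2)\log(1/s)+O(1)$. Near $z=\zeta^s$ the integrand is $O((\zeta^s-z)^{-2})$. These two estimates show that $W(\zeta,p)$ times the integral from $\zeta_1$ to $\zeta$ is bounded, uniformly in $\zeta\in(0,\zeta^s)$ and small $s$. Since $S=\partial_p\zeta+O(1)$, we obtain, uniformly in $t\ge0$,
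\[
S(t,p)=W(\zeta(t),p)\left(\frac1{\ell s}+\frac{\ell'}{\ell^2}\log\frac1s\right)+O(1).
\]
The trajectory sweeps out $[\zeta_0,\zeta^s)$, on which the maximum of $W(\cdot,p)$ is $\bar v+O(s)$. Hence
\[
F(p)=\frac{\bar v}{\ell s}\left(1+\frac{\ell'}{\ell}\,s\log\frac1s+O(s)\right),
\]
and taking reciprocals gives \eqref{eq:log}. A $C^2$ extension would have an expansion $cs+O(s^2)$, which is incompatible with \eqref{eq:log} when $\ell'\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
By Theorem~\ref{thm:main}(a) and (b), $G(p)^2\le C|p-p^*|$ on the segment. For $h<1/C$ the iterates therefore advance along $[p^1,p^*)$ without reaching $p^*$. They converge and the steps tend to zero, so $G$ vanishes at the limit, which must be $p^*$.

If $m=1$, then $d(p,\partial R)=|p-p^*|$ for points of the segment near $p^*$. Parts (a) and (c) give $C^{-1}|p-p^*|\le G(p)\le C|p-p^*|$ on the whole segment. For $h<1/C$ the iterates with step $hG$ remain in $[p^1,p^*)$ and satisfy $|p^{k+1}-p^*|\le(1-h/C)|p^k-p^*|$.
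\end{proof}

\section{Conclusion}\label{sec:conc}

Under Assumptions~\ref{as:lim}--\ref{as:nz}, and locally in parameter space, the reciprocal trajectory sensitivity $G$ vanishes on the entire recovery boundary, and its powers bound the safety margin from both sides. Near points of codimension one, $G$ determines the margin up to a constant factor. In general the margin is at least a constant times $G^2$, and no smaller exponent works for all such systems.

The constants come from compactness arguments and are not explicit. We have also not determined the best exponent in the lower bound for a fixed parameter dimension $m\ge2$. Finally, the convergence proofs for the Newton-type algorithms in \cite{Fi25} invoke the $C^2$ extension that Theorem~\ref{thm:log} disproves. This does not show that those algorithms fail, but their guarantees require a separate analysis.

\end{document}
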